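# Shortest Identifiable Tests for Hierarchical Latent Attribute Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical latent attribute model explains binary responses by $K$ binary attributes, whose prerequisite graph allows only $N$ attribute patterns. The identifiability conditions of Gu and Xu call for at least $K$ items, and for $3K$ items when the attributes have main effects. We show that with positive effects the required test length is governed by $\log_2N$, which can be exponentially smaller than $K$. For every hierarchy, the shortest test that identifies the hierarchy, the $Q$-matrix and all parameters, given $K$ and $N$, has $\Theta(\log N)$ items. Identification holds at every parameter value. We also find the sharp constant. For a hierarchy of width $w$, the optimal length is $\log_2N+O(\sqrt{w\log N})$ when the structure is known. The same length suffices with $K$, $N$, the hierarchy and $Q$ all unknown, among models whose items follow prerequisite chains and whose attributes are measured sufficiently often.

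## 1. Introduction

Cognitive diagnosis models describe a subject by the set of skills that he or she has mastered. A binary $Q$-matrix records which skills affect which test items. When some skills must be learned before others, many skill patterns cannot occur, and one obtains a *hierarchical latent attribute model* (HLAM; Leighton et al., 2004; Templin and Bradshaw, 2014). The reduction can be large. With $K$ skills learned in sequence, the number $N$ of patterns is $K+1$ instead of $2^K$. A test designer would like to know how much shorter the test can then be.

Gu and Xu (2019) began the identifiability theory of HLAMs, with minimal design requirements as one of their goals. For the two-parameter DINA model they showed that a hierarchy can lower the number of measurements of an attribute from three to two or one. At least $K$ items remain necessary in that model. For models with main effects they gave sufficient conditions that require $3K$ items and a known $N$. To recover the hierarchy, they further assumed that $Q$ is known to contain an identity matrix. They left necessity open for this family.

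Other work does not settle the question. Conditions for strict identifiability of restricted latent class models appear in Xu (2017) and Gu and Xu (2020). Ma and Xu (2021a, b) use related conditions to learn and test hierarchies, and Lin and Xu (2026) dispense with single-attribute items in Boolean factor models. For mixtures of $N$ product distributions, the criteria of Tahmasebi et al. (2018) and Gordon and Schulman (2021) use order $N$ items. Logarithmically many items are known to give *generic* identifiability (Allman et al., 2009; Bocci and Chiantini, 2013; see also Bowers and Culpepper, 2024). Such results exclude an unspecified set of parameter values and do not recover the prerequisite graph.

This paper determines the order of the shortest identifiable test for every hierarchy, assuming that each measured attribute has a positive effect. Counting parameters shows that $\log_2N$ items are necessary, and we prove that $O(\log N)$ suffice. When the width of the hierarchy is $o(\log N)$, we obtain two more precise results.

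- Given $K$ and $N$, the hierarchy, $Q$ and all parameters are identified by $(2+o(1))\log_2N$ items. No identity submatrix is needed.
- If the structure is known, or if competing models must obey two simple design rules, the optimum is exactly $(1+o(1))\log_2N$. This is half the length at which Kruskal's criterion can apply, so a different uniqueness argument is required.

Section 2 sets up the model. Section 3 gives identifiability conditions that short tests can satisfy. Section 4 derives the optimal lengths, and Section 5 discusses limitations. Proofs are in the Supplementary Material.

## 2. Model Setup and Examples

All logarithms have base 2. A hierarchy $\mathcal E$ is a partial order on $[K]=\{1,\dots,K\}$, where $k\prec\ell$ means that $k$ is a direct or indirect prerequisite of $\ell$. A *pattern* is a set $\alpha\subseteq[K]$ containing all prerequisites of its members. Let $\mathcal A$ be the set of patterns and $N=|\mathcal A|$. Write ${\downarrow}X$ for the smallest pattern containing $X$.

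A *chain* is a set of pairwise comparable attributes, and an *antichain* is a set of pairwise incomparable ones. The *width* $w$ is the largest size of an antichain. By the theorem of Dilworth (1950), a finite partial order of width $w$ can be partitioned into $w$ chains. Patterns correspond bijectively to antichains through their maximal elements, so $w\le\log N$. A set $X$ is *convex* if $x\prec y\prec z$ and $x,z\in X$ imply $y\in X$.

Item $j\in[J]$ measures the set $q_j\subseteq[K]$ given by row $j$ of $Q$. It is a *chain item* if $q_j$ is a chain. The responses $R\in\{0,1\}^J$ have distribution
$$
\mathbb P(R=r)=\sum_{\alpha\in\mathcal A}p_\alpha\prod_{j=1}^J\theta_{j,\alpha}^{r_j}(1-\theta_{j,\alpha})^{1-r_j},
$$
where $p_\alpha>0$ and $0<\theta_{j,\alpha}<1$. Write $\theta_\alpha=(\theta_{j,\alpha})_{j\in[J]}$. We assume positive effects: if $k\notin\alpha$ and both $\alpha$ and $\alpha\cup\{k\}$ are patterns, then
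$$
\theta_{j,\alpha\cup\{k\}}>\theta_{j,\alpha}\ \text{ for }k\in q_j,\qquad \theta_{j,\alpha\cup\{k\}}=\theta_{j,\alpha}\ \text{ for }k\notin q_j. \tag{2.1}
$$
Moving from $\alpha$ to $\alpha\cap\alpha'$ and then to $\alpha'$, one attribute at a time, gives
$$
\alpha\cap q_j\subseteq\alpha'\cap q_j\ \Longrightarrow\ \theta_{j,\alpha}\le\theta_{j,\alpha'},\quad\text{with equality exactly when }\alpha\cap q_j=\alpha'\cap q_j. \tag{2.2}
$$

**Example 1.** The main-effect models $\theta_{j,\alpha}=f(\beta_{j0}+\sum_{k\in\alpha\cap q_j}\beta_{jk})$ satisfy (2.1) when the link $f$ is strictly increasing and all $\beta_{jk}>0$. So do the strictly monotone versions of the all-effect models of de la Torre (2011) and Templin and Bradshaw (2014). DINA items in general do not. Along a maximal nested sequence of patterns a DINA item changes its response probability at most once, which is why that model needs $K$ items.

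**Definition 1.** The pair $(\mathcal E,Q)$ is *identifiable within a class* $\mathcal M$ of models if, for **every** admissible $(\theta,p)$, each model in $\mathcal M$ with the same response distribution equals $(\mathcal E,Q,\theta,p)$ up to a relabeling of the attributes.

The class must be restricted in some way. Giving each item a private attribute, with two response probabilities that bracket the true ones, always reproduces the distribution. We consider three classes of models satisfying (2.1).

- $\mathcal M_{\rm fix}$ consists of the models with the given $\mathcal E$ and $Q$.
- $\mathcal M_{\rm all}$ consists of all models with $K$ attributes and at most $N$ patterns. The hierarchy and $Q$ are arbitrary.
- $\mathcal M_g$ consists of all models in which every item is a chain item and every attribute is measured by at least $g$ items. The number of attributes, the number of patterns, the hierarchy and $Q$ are otherwise arbitrary.

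Let $J_{\rm fix}(\mathcal E)$, $J_{\rm all}(\mathcal E)$ and $J_g(\mathcal E)$ be the least number of rows of a $Q$ for which $(\mathcal E,Q)$ belongs to the respective class and is identifiable within it.

## 3. Identifiability of the Hierarchy, $Q$, and Parameters: Conditions for Short Tests

### 3.1 Competitors with Arbitrary Items

Call a set $S$ of items *selective* if, for every nonempty convex set $X$ of attributes, some $j\in S$ has $|q_j\cap X|=1$.

**Theorem 1.** *The pair $(\mathcal E,Q)$ is identifiable within $\mathcal M_{\rm all}$ under the following conditions.*

*A. There are two disjoint selective sets of items $S_1$ and $S_2$.*

*B. Each attribute $k$ is measured by an item outside $S_1\cup S_2$ that measures no attribute incomparable with $k$.*

**Remark 1.** Conditions E and F in Theorem 3 of Gu and Xu (2019) require three disjoint item sets whose DINA ideal responses separate all patterns. To separate ${\downarrow}\{k\}$ from ${\downarrow}\{k\}\setminus\{k\}$, each set needs an item with $k\in q_j\subseteq{\downarrow}\{k\}$. This forces $J\ge3K$. It also implies our Conditions A and B; for A, take $k$ minimal in $X$. Their parameter space allows null effects. Under (2.1), one item can serve many attributes, and $Q$ is recovered exactly.

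**Example 2.** Take the linear hierarchy $1\prec\dots\prec K$ and let $d=\lceil\log(K+1)\rceil$. For $r=0,\dots,d-1$, let item $r$ measure the odd multiples of $2^r$. Every interval of integers has a unique member divisible by the highest power of two, so these items are selective. This is the familiar conflict-free coloring of intervals (see Even et al., 2003). Two copies of these items and one item measuring every attribute satisfy Theorem 1, with $J=2d+1$. For $K=63$ this gives 13 items in place of 189.

**Example 3.** In the convergent hierarchy $1\prec2\prec\{3,4\}\prec5\prec6$, the items $\{3\}$, $\{2,5\}$, $\{1,4,6\}$ are selective. Two copies of them, together with $\{1,2,3,5,6\}$ and $\{4\}$, give 8 items in place of 18.

### 3.2 Going Below the Kruskal Bound

Theorem 1 uses Kruskal's criterion. That criterion needs two disjoint item sets whose response matrices have rank above $N/2$, so it cannot apply unless $J>2\log N-2$. Our next result replaces the second selective set by a much smaller set.

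**Definition 2.** Let $x$ be an attribute and $V\subseteq[K]\setminus\{x\}$.

(a) We call $x$ *open at $\alpha$ given $V$* if $\alpha$ contains every $y\in V$ with $y\prec x$ and no $y\in V$ with $y\succ x$.

(b) Item $j$ *isolates $x$ given $V$* if $x\in q_j$, and any two patterns that agree on $V$ and differ on $x$ agree on $q_j\setminus\{x\}$.

If two patterns agree on $V$ and differ on $x$, then $x$ is open at both given $V$.

**Definition 3.** A *layered order* is a listing of the attributes, cut into consecutive *layers* that are chains. The listing need not respect $\prec$. Let $V_1(x)$ be the set of attributes listed before $x$. Let $V_2(x)$ consist of $V_1(x)$ and the other members of the layer of $x$. The order has *depth at most $b$* if, at every pattern, each layer has at most $b$ members $x$ that are open given $V_1(x)$.

**Theorem 2.** *Let $g\ge2b+2$, and let $(\mathcal E,Q)$ belong to $\mathcal M_g$. It is identifiable within $\mathcal M_g$ under the following condition.*

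*C. There are a layered order of depth at most $b$ and disjoint item sets $S_1,S_2$ such that, for $i=1,2$ and every attribute $x$, some item of $S_i$ isolates $x$ given $V_i(x)$.*

**Remark 2.** The proof uses products of shifted responses, as in Xu (2017). It combines them with the sign matching familiar from Chebyshev systems (Karlin and Studden, 1966). A short product that vanishes at each true pattern must vanish at each pattern of the competitor. Monotonicity then forces the two sets of patterns to split in the same way, one item at a time.

**Example 4.** Start with the $d$ selective items of Example 2. List their attributes by decreasing $r$, and let each layer comprise $b$ consecutive values of $r$. For $S_2$, take one item per layer, measuring the whole layer. Adding $2b$ items that measure every attribute gives an identifiable test of length $d+\lceil d/b\rceil+2b$. With $b=\lceil\sqrt d\,\rceil$, this is $\log K+O(\sqrt{\log K})$.

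## 4. Optimal Test Length: Matching Sufficiency with Necessity

We now state the main result.

**Theorem 3.** *There is an absolute constant $c_0$ such that the following hold for every hierarchy $\mathcal E$ with $N$ patterns and width $w$.*

*(a) For every integer $g\ge4$,*
$$
\log N\le J_{\rm fix}(\mathcal E)\le J_g(\mathcal E)\le\log N+c_0\Big(\frac{\log N}{g}+gw\Big).
$$
*For $g=\lceil4\sqrt{(\log N)/w}\,\rceil$, both lengths are therefore $\log N+O(\sqrt{w\log N})$.*

*(b) Against competitors with arbitrary items,*
$$
\log N\le J_{\rm all}(\mathcal E)\le2\log N+c_0\,w\log\frac{2\log N}{w}.
$$

Since $w\le\log N$, both $J_{\rm fix}$ and $J_{\rm all}$ are $\Theta(\log N)$, uniformly over all hierarchies. If $w/\log N\to0$, as happens for bounded width and $K\to\infty$, then $J_{\rm fix}/\log N\to1$. The same holds for $J_g$ with the stated $g$. In this regime, global identifiability at every parameter value costs asymptotically no more than the parameter count demands.

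Treating $w$ chains separately by Example 2 does not prove the theorem. If the attributes form $m$ successive levels of $w$ attributes each, that approach uses order $w\log m$ items, whereas $\log N$ is about $w+\log m$. The following construction removes this loss.

**Proposition 1.** *Put*
$$
\Phi=\log N+12w\log\frac{\log N}{w}+65w.
$$
*For every integer $b\ge1$ there are a layered order of depth at most $b$ and two partitions of $[K]$ into chains, with at most $\Phi+8w$ and $2\Phi/b+24w$ parts respectively. In partition $i$, the part containing $x$, regarded as an item, isolates $x$ given $V_i(x)$.*

**Remark 3.** Linial and Saks (1985) showed that an unknown pattern can be found with $O(\log N)$ adaptively chosen membership queries. A test must be fixed in advance, and Theorem 3(a) needs both the leading constant one and the small second partition. We therefore prove Proposition 1 directly.

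Items that measure many attributes can be hard to write. Limiting their size has the following cost.

**Corollary 1.** *If each item may measure at most $s$ attributes, the shortest test identifiable within $\mathcal M_{\rm all}$ has $\Theta(\log N+K/s)$ items, uniformly in $\mathcal E$ and $s$.*

## 5. Discussion

With positive effects, the number of permissible patterns determines how short an identifiable test can be. A term proportional to $K$ is forced only by limits on the items, or by a hierarchy that allows exponentially many patterns.

These results concern the population distribution. They do not say that a very short test classifies individuals accurately, and small effects may require large samples. The general constants are large, so Theorem 1 is the more useful tool for small hierarchies. We have not determined the leading constant of $J_{\rm all}$, which lies between one and two when $w=o(\log N)$.

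# Supplementary Material

Bars denote the quantities of a competing model with the same response distribution.

## S1. Proof of Theorem 1

Call a model *anchored* if each attribute $k$ is measured by an item that measures nothing incomparable with $k$. Models satisfying Condition B are anchored, as are all models in $\mathcal M_g$. The next lemma reads the structure from the ordering of the item parameters, an idea also used by Ma and Xu (2021a).

**Lemma 1.** *(a) In an anchored model, $\alpha\subseteq\alpha'$ if and only if $\theta_\alpha\le\theta_{\alpha'}$ coordinatewise.*

*(b) Let the true model be anchored, and let $\varphi:\bar{\mathcal A}\to\mathcal A$ be a bijection with $\bar\theta_\beta=\theta_{\varphi(\beta)}$ and $\bar p_\beta=p_{\varphi(\beta)}$. If $\bar K=K$, or if the competitor is anchored, the two models agree up to relabeling.*

*Proof.* (a) One direction is (2.2). For the other, let $k\in\alpha\setminus\alpha'$. Every member of $\alpha'\setminus\alpha$ is incomparable with $k$. The item $j$ anchoring $k$ therefore has $\alpha'\cap q_j\subsetneq\alpha\cap q_j$, so $\theta_{j,\alpha}>\theta_{j,\alpha'}$.

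(b) By (a), $\varphi$ preserves strict inclusion. Maximal nested sequences of patterns have $K+1$ members, so $\bar K\le K$. If the competitor is anchored, the reverse inequality also holds. Thus $\bar K=K$ in both cases. Every $\beta$ lies in a maximal nested sequence, so $|\varphi(\beta)|=|\beta|$.

Let $\pi(k)$ be the unique element of $\varphi({\downarrow}\{k\})\setminus\varphi({\downarrow}\{k\}\setminus\{k\})$, with ${\downarrow}$ taken in $\bar{\mathcal E}$. We show $\varphi(\beta)=\pi(\beta)$ by induction on $|\beta|$. If $\beta$ has one maximal element, this follows from the definition of $\pi$. If it has two maximal elements $k,\ell$, then $\varphi(\beta)$ is the union of its distinct subsets $\varphi(\beta\setminus\{k\})$ and $\varphi(\beta\setminus\{\ell\})$, and the claim again follows.

Taking $\beta=[K]$ shows that $\pi$ is a permutation. The patterns determine the hierarchy, and (2.1) determines $Q$. ∎

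**Step 1.** For an item set $S$, let $T_S$ be the matrix with columns $\bigotimes_{j\in S}(1-\theta_{j,\alpha},\theta_{j,\alpha})^\top$, $\alpha\in\mathcal A$. We show that $T_S$ has rank $N$ if $S$ is selective.

Otherwise, take a linear dependence among the columns with minimal support $\mathcal B$, so $|\mathcal B|\ge2$. The set $X=\bigcup\mathcal B\setminus\bigcap\mathcal B$ is nonempty and convex. Choose $j\in S$ with $|q_j\cap X|=1$. By (2.2), $\theta_{j,\alpha}$ takes exactly two values on $\mathcal B$. The two corresponding tensor factors are linearly independent. The dependence therefore splits into two dependences with smaller supports, a contradiction.

**Step 2.** The Kruskal rank of a matrix is the largest $r$ such that every $r$ columns are independent. Kruskal's (1977) theorem concerns three matrices with columns $a_i,b_i,c_i$, $i\le N$, whose Kruskal ranks sum to at least $2N+2$. It states that $\sum_i a_i\otimes b_i\otimes c_i$ has rank $N$, and that its $N$ summands are unique up to order.

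Let $S_3$ contain the items outside $S_1\cup S_2$. By Condition B and Lemma 1(a), the columns of $T_{S_3}$ are distinct probability vectors, so its Kruskal rank is at least 2. Kruskal's theorem thus applies to $T_{S_1}$, $T_{S_2}$ and $T_{S_3}\operatorname{diag}(p)$. Hence $\bar N=N$ and the two mixtures have the same summands. Each summand determines its total mass $p_\alpha$ and its marginals $\theta_\alpha$. Lemma 1(b) completes the proof. ∎

## S2. Proof of Theorem 2

A polynomial $f(r_1,\dots,r_J)$ is *multiaffine* if it has degree at most one in each variable. For such $f$ we have $\mathbb E[f(R)\mid\alpha]=f(\theta_\alpha)$. Call $\mathcal V\subseteq\mathcal A$ and $\bar{\mathcal V}\subseteq\bar{\mathcal A}$ *matched* if
$$
\sum_{\alpha\in\mathcal V}p_\alpha f(\theta_\alpha)=\sum_{\beta\in\bar{\mathcal V}}\bar p_\beta f(\bar\theta_\beta)\quad\text{for all multiaffine }f.
$$
In particular, $\mathcal A$ and $\bar{\mathcal A}$ are matched.

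**Lemma 2.** *Let $\mathcal V$ and $\bar{\mathcal V}$ be matched, and let $f=\prod_{j\in S}(r_j-c_j)$ with $|S|\le b+1$. If $f(\theta_\alpha)=0$ for all $\alpha\in\mathcal V$, then $f(\bar\theta_\beta)=0$ for all $\beta\in\bar{\mathcal V}$.*

*Proof.* The competitor has only chain items. Hence, for $j\in S$, the set $\{\beta:\bar\theta_{j,\beta}>c_j\}$ is empty, is all of $\bar{\mathcal A}$, or equals $\{\beta:z_j\in\beta\}$ for some attribute $z_j$. In the first two cases put $u_j=-1$ and $u_j=1$ respectively.

In the third case choose an item $j'\notin S$ that measures $z_j$ in the competitor. These items can be chosen distinct because $g\ge2|S|$. Choose $c'$ so that $u_j=r_{j'}-c'$ is positive at $\bar\theta_\beta$ when $z_j\in\beta$, and negative otherwise.

The polynomial $f\prod_ju_j$ is multiaffine. It vanishes on $\mathcal V$ and is nonnegative on $\bar{\mathcal V}$. Since the sets are matched and $\bar p>0$, it vanishes on $\bar{\mathcal V}$. No $u_j$ vanishes there, so $f$ does. ∎

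**Step 1: the search tree.** A *node* is a nonempty set consisting of all patterns with prescribed values on an initial segment of the layered order. If a node $\mathcal U$ has more than one pattern, let $x(\mathcal U)$ be the first attribute that varies on it. Its children $\mathcal U^0$ and $\mathcal U^1$ consist of its patterns without and with that attribute.

Let $j(\mathcal U)\in S_1$ be an item isolating $x(\mathcal U)$. Its response probability is a constant $\theta^-(\mathcal U)$ on $\mathcal U^0$ and a larger constant $\theta^+(\mathcal U)$ on $\mathcal U^1$. In particular, the items along any path of the tree are distinct.

A *sublattice* is a nonempty set of patterns closed under unions and intersections. Steps 2–4 prove the following claim.

> Suppose that a node $\mathcal V$ with $|\mathcal V|\ge2$ is matched with a sublattice $\bar{\mathcal V}$. Then $\bar{\mathcal V}$ is the disjoint union of two sublattices matched with $\mathcal V^0$ and $\mathcal V^1$.

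**Step 2: one layer.** Let $y_1\prec\dots\prec y_n$ be the members of the layer of $x(\mathcal V)$ that vary on $\mathcal V$. For $0\le a\le n$, let $\mathcal T_a$ consist of the patterns in $\mathcal V$ that contain exactly $y_1,\dots,y_a$ among them. These sets are nonempty. Indeed, the least pattern $\alpha_0$ of $\mathcal V$ lies in $\mathcal T_0$. The pattern $\alpha_0\cup{\downarrow}\{y_a\}$ is between the least and greatest patterns of $\mathcal V$, so it lies in $\mathcal T_a$.

Follow the tree from $\mathcal V$ until this layer is exhausted. The result is a binary search tree with leaves $\mathcal T_0,\dots,\mathcal T_n$ from left to right. Its depth is at most $b$, because all attributes queried on the way to a pattern are open at that pattern.

Let $j_a\in S_2$ isolate $y_a$. All patterns in $\mathcal T_{a-1}\cup\mathcal T_a$ agree on $V_2(y_a)$. So item $j_a$ has constant response probabilities $\eta_a^-<\eta_a^+$ on $\mathcal T_{a-1}$ and $\mathcal T_a$ respectively.

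**Step 3: passing to the competitor.** Starting from $\bar{\mathcal V}$, define sets for the nodes of this subtree by
$$
\bar{\mathcal U}^0=\{\beta\in\bar{\mathcal U}:\bar\theta_{j(\mathcal U),\beta}\ne\theta^+(\mathcal U)\},\qquad
\bar{\mathcal U}^1=\{\beta\in\bar{\mathcal U}:\bar\theta_{j(\mathcal U),\beta}\ne\theta^-(\mathcal U)\}.
$$
These two sets cover $\bar{\mathcal U}$, but might overlap.

Let $f_a$ be the product, along the path to $\mathcal T_a$, of $r_{j(\mathcal U)}-\theta^+(\mathcal U)$ for each left step and $r_{j(\mathcal U)}-\theta^-(\mathcal U)$ for each right step. It is a nonzero constant on $\mathcal T_a$ and vanishes on the rest of $\mathcal V$. Its support in $\bar{\mathcal V}$ is $\bar{\mathcal T}_a$, which is nonempty because $\mathcal V$ and $\bar{\mathcal V}$ are matched. Applying Lemma 2 to $f_{a-1}\cdot(r_{j_a}-\eta_a^-)$ and $f_a\cdot(r_{j_a}-\eta_a^+)$ gives
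$$
\bar\theta_{j_a,\beta}=\eta_a^-\ \text{ on }\bar{\mathcal T}_{a-1},\qquad \bar\theta_{j_a,\beta}=\eta_a^+\ \text{ on }\bar{\mathcal T}_a. \tag{S2.1}
$$

**Step 4: removing the overlap.** Suppose that $\bar{\mathcal U}$ is a sublattice and that the leaves under $\mathcal U$ are $\mathcal T_s,\dots,\mathcal T_t$, with $s<t$. The greatest element of $\bar{\mathcal U}$ cannot lie in $\bar{\mathcal T}_{a-1}$ for $s<a\le t$. Otherwise, by (S2.1), a member of $\bar{\mathcal T}_a$ would have a larger response probability on item $j_a$, contradicting monotonicity.

The greatest element therefore lies in $\bar{\mathcal T}_t$ and not in $\bar{\mathcal U}^0$. Its response probability on $j=j(\mathcal U)$ is thus $\theta^+(\mathcal U)$. Likewise, the least element lies in $\bar{\mathcal T}_s$ and has probability $\theta^-(\mathcal U)$. It follows that
$$
\bar{\mathcal U}^0=\{\beta\in\bar{\mathcal U}:\bar\theta_{j,\beta}<\theta^+(\mathcal U)\},\qquad
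\bar{\mathcal U}^1=\{\beta\in\bar{\mathcal U}:\bar\theta_{j,\beta}>\theta^-(\mathcal U)\}.
$$
For a chain item, $\bar\theta_{j,\cdot}$ sends unions to maxima and intersections to minima. Both sets are therefore sublattices. By induction, all sets defined in Step 3 are sublattices.

Now let $x(\mathcal V)=y_a$. The greatest element of $\bar{\mathcal V}^0$ lies in $\bar{\mathcal T}_{a-1}$, and the least element of $\bar{\mathcal V}^1$ lies in $\bar{\mathcal T}_a$. Hence $\bar\theta_{j_a,\beta}\le\eta_a^-$ on $\bar{\mathcal V}^0$ and $\bar\theta_{j_a,\beta}\ge\eta_a^+$ on $\bar{\mathcal V}^1$. The two sets are disjoint.

Consequently, item $j=j(\mathcal V)$ has response probability $\theta^-(\mathcal V)$ on $\bar{\mathcal V}^0$ and $\theta^+(\mathcal V)$ on $\bar{\mathcal V}^1$. For $f$ not involving $r_j$, apply the matching identity to $(r_j-\theta^\pm(\mathcal V))f$. This gives the identity for each child. It extends to all multiaffine $f$, because item $j$ has the same constant probability on corresponding children. The claim is proved.

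**Step 5: conclusion.** Repeated use of the claim partitions $\bar{\mathcal A}$ into nonempty sets matched with the singletons $\{\alpha\}$, $\alpha\in\mathcal A$. Lemma 2, applied to each $r_j-\theta_{j,\alpha}$, gives $\bar\theta_\beta=\theta_\alpha$ throughout the set matched with $\{\alpha\}$. By Lemma 1(a), that set has one member $\beta$. Taking $f=1$ gives $\bar p_\beta=p_\alpha$. Lemma 1(b) completes the proof. ∎

## S3. Proof of Proposition 1

We first reduce the problem to counting open attributes.

**Lemma 3.** *Let sets $V(x)\subseteq[K]\setminus\{x\}$ be given. Suppose that, at each pattern, at most $D$ attributes $x$ are open given $V(x)$. Then $[K]$ can be partitioned into at most $D$ chains so that the chain containing $x$ isolates $x$ given $V(x)$.*

*Proof.* Write $x\lhd y$ if $x\prec u\preceq d\prec y$ for some $u\in V(x)$ and $d\in V(y)$. This is a strict partial order contained in $\prec$. If $B$ is an antichain of $\lhd$, every member of $B$ is open at the pattern
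$$
{\downarrow}\{d:\ d\in V(y)\text{ and }d\prec y\text{ for some }y\in B\}.
$$
Thus $|B|\le D$, and Dilworth's theorem gives a partition into at most $D$ chains of $\lhd$. Whenever $x$ is open at $\alpha$, the pattern $\alpha$ contains every $y\lhd x$ and no $y\rhd x$. This proves isolation. ∎

Put $W=\log N$. Steps 1 and 2 construct a layered order from a vector of weights. Steps 3–6 show that good weights exist.

**Step 1: strands and pieces.** Let $h_0=\lceil2W/w\rceil\ge2$, $h_i=2^ih_0$ and $T_i=2^{h_i}$. Start from $P_0=[K]$. Partition $P_i$ into $w_i$ chains, where $w_i$ is its width. In each chain keep every $T_i$th element, with an independent uniform offset. Let $P_{i+1}$ be the set of kept elements.

An antichain of size $\lceil W/h_i\rceil$ survives with probability at most $1/N$, and there are fewer than $N$ such antichains. We can therefore fix the offsets so that $w_{i+1}<W/h_i$. It follows that
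$$
w_i\le2^{-i}w\quad\text{for all }i,
$$
and $P_i$ is eventually empty.

A *strand of stage $i$* is one of the chains of $P_i$ with its kept elements removed. The strands partition $[K]$, and there are at most $2w$ of them. List them by decreasing stage. Precede them by an artificial strand $\{\hat0,\hat1\}$, which is omitted from all sums over strands. Here $\hat0$ lies below all attributes and belongs to every pattern, while $\hat1$ lies above all attributes and belongs to none.

The kept elements cut a strand into *pieces*. For a piece $x_1\prec\dots\prec x_n$, let $x_0$ and $x_{n+1}$ be the adjacent kept elements, using $\hat0$ or $\hat1$ if there is none. Both belong to earlier strands. The *cells* of the piece are the pairs $(x_c,x_{c+1})$, $0\le c\le n$, and there are at most $T_i$ of them. A pattern $\alpha$ *lies in* cell $c$ if $x_c\in\alpha$ and $x_{c+1}\notin\alpha$. It lies in at most one cell of each strand.

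Call $x$ *free* at $\alpha$ if it is open given the union of the earlier strands. If $\alpha$ lies in no cell of a piece, no member of that piece is free. Otherwise, the free members form a consecutive stretch around the cell of $\alpha$. This cell and the cells adjacent to free members form the *window* of $\alpha$.

Give each cell a weight $\omega_c>0$. For a strand $L$, put
$$
F_L(\alpha,\omega)=\log\frac{\omega(\text{window of }\alpha)}{\omega(\text{cell of }\alpha)}
$$
if $\alpha$ lies in a cell of $L$, and $F_L=0$ otherwise. Let $F=\sum_LF_L$.

**Step 2: from weights to a layered order.** We adapt the alphabetic code of Gilbert and Moore (1959). Normalize the weights of a piece to sum to one. Lay out its cells as consecutive intervals of these lengths in $[0,1]$, with midpoints $z_0<\dots<z_n$. The *level* of $x_m$ is the least integer $r$ such that $(z_{m-1},z_m]$ contains a multiple of $2^{-r}$.

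List the attributes strand by strand, then piece by piece, and within a piece by increasing level. A layer consists of the members of one piece with a common value of $\lceil\text{level}/b\rceil$.

Suppose that $\alpha$ lies in cell $c$ of this piece, with window weight $\Omega$. The members $x$ of the piece that are open given $V_1(x)$ have three properties.

1. They have distinct levels. Two members of equal level have a member of smaller level between them, and that member prevents one of them from being open.
2. Their levels are at most $\lceil\log(2/\omega_c)\rceil$. The endpoints of cell $c$ that belong to the piece satisfy this bound. Any other open member must be listed before the endpoint on its side.
3. At most one has level at most $r_0=\lfloor\log(1/\Omega)\rfloor$. Open members are free, so their intervals $(z_{m-1},z_m]$ lie in a common interval of length less than $2^{-r_0}$.

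By the first property, the order has depth at most $b$. Apart from one exception, the levels of the open members lie among at most $F_L+3$ consecutive integers. So strand $L$ has at most $F_L+4$ open members, and they occupy at most $F_L/b+6$ layers.

An attribute open given $V_2(x)$ is also open given $V_1(x)$. It must be the greatest member of its layer inside $\alpha$ or the least one outside $\alpha$. Summing over strands, the numbers of attributes open given $V_1$ and given $V_2$ are at most $F+8w$ and $2F/b+24w$ respectively. By Lemma 3, it remains to find weights with
$$
\max_\alpha F(\alpha,\omega)\le\Phi. \tag{S3.1}
$$

**Step 3: duality.** Each of the finitely many functions $F(\alpha,\cdot)$ is convex in $(\log\omega_c)_c$. The separating hyperplane theorem gives
$$
\inf_\omega\max_\alpha F(\alpha,\omega)=\sup_\mu\inf_\omega\mathbb E_\mu F(\alpha,\omega),
$$
where $\mu$ ranges over distributions on $\mathcal A$. Since $F\ge0$, mixing in a small uniform component shows that we may restrict to $\mu$ of full support.

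Fix such a $\mu$, and define the *time* $t(x)=\mu(x\notin\alpha)$. It is strictly increasing along $\prec$. Identify cell $c$ with the interval $[t(x_c),t(x_{c+1}))$. Its length $m_c$ is the probability that $\alpha$ lies in that cell.

Let $\rho(x)$ be the minimum of $|t(x)-t(y)|$ over all $y$ in earlier strands that are comparable with $x$, and fix a minimizer $y$. The *rare event* of $x$ is
$$
\{x\text{ is free},\ x\in\alpha\}\ \text{ if }y\succ x,\qquad \{x\text{ is free},\ x\notin\alpha\}\ \text{ if }y\prec x.
$$
It has probability at most $\rho(x)$.

**Step 4: choosing weights for $\mu$.** Consider a piece of stage $i$, and write $h=h_i$ and $T=T_i$. Its cells fill an interval of length $\tau$. Bisect this interval recursively by the following rule. An interval $I$ of depth less than $h$ is bisected if it contains the time of a member $x$ of the piece with $\rho(x)<|I|/h^2$. One such $x$ is then marked as a *cut*. Summing over the $h$ depths gives
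$$
\sum_{x\text{ a cut}}\rho(x)\le\tau/h. \tag{S3.2}
$$

Call a final interval *long* if its depth is less than $h$. For a long interval $I$ with right endpoint $e_I$, let $X_I$ be the set of members of the piece with times in $I$, and put $r_I=|I|/(2h^2)$. Then
$$
\rho(x)\ge2r_I\quad\text{for all }x\in X_I. \tag{S3.3}
$$
A cell is *regular in $I$* if both its endpoints belong to $X_I$ and have times at most $e_I-r_I$. For a strand $L$, define
$$
G_L=\sum_{I\text{ long in }L}\ \sum_{c\text{ regular in }I}m_c\log\frac{|I|}{m_c}.
$$
We construct weights such that
$$
\mathbb E_\mu F_L\le G_L+\log h+10. \tag{S3.4}
$$

The cuts divide the cells of the piece into *runs*. Put $\omega_c=m_cT^{\psi_c}$, where $\psi$ is constant on runs. When moving upward across a cut $x$, decrease $\psi$ by one if the minimizer chosen for $x$ is above $x$, and increase it by one otherwise.

Move from the cell $c$ of $\alpha$ to another cell in its window. Each cut crossed lowers $\psi$ by one, unless its rare event occurs, in which case it raises $\psi$ by one. Let $Z$ count the cuts whose rare events occur, and let $M_c$ be the length of the run containing $c$. Then
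$$
\frac{\omega(\text{window})}{\omega_c}\le T^{2Z}\,\frac{M_c+\tau/T}{m_c}.
$$
By (S3.2), $2h\,\mathbb E_\mu Z\le2\tau$. There are at most $T$ runs, so $\sum_cm_c\log(1+\tau/(TM_c))\le2\tau$. The piece therefore contributes at most
$$
4\tau+\sum_cm_c\log(M_c/m_c)=4\tau+\tau H(\text{cell}\mid\text{run}) \tag{S3.5}
$$
to $\mathbb E_\mu F_L$. Here $H$ is Shannon entropy, computed for a uniform time in the piece.

A run overlaps at most $4h$ final intervals. Indeed, the parent of such an interval overlaps the run and contains the time of a cut. Its closure therefore contains an endpoint of the run, and there are at most two such parents at each depth. Hence
$$
\tau H(\text{cell}\mid\text{run})\le\tau\log(4h)+\sum_{I\text{ final}}\sum_c|c\cap I|\log\frac{|I|}{|c\cap I|}. \tag{S3.6}
$$

Each term of the double sum is at most $0.54|I|$. Intervals of depth $h$ have length $\tau/T$ and account for at most $2T$ nonzero terms. They contribute at most $2\tau$.

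In a long interval $I$, all but two of the nonregular cells meet $I$ only inside $[e_I-r_I,e_I)$. By concavity, these cells contribute at most $r_I\log(T|I|/r_I)\le5|I|/8$. All nonregular cells of $I$ together thus contribute at most $2|I|$.

Combining these estimates with (S3.5) and (S3.6) proves (S3.4), since the lengths $\tau$ of the pieces of one strand sum to at most one.

**Step 5: perturbing the times.** We bound $\sum_LG_L$ by constructing a random pattern with nearly that much entropy. For each long interval $I$, draw $\sigma_I$ uniformly from $[0,r_I]$, independently. Put
$$
s(x)=\min\{t(x)+\sigma_I,\ e_I\}\quad\text{for }x\in X_I.
$$
The *type* of a long interval $I$ of stage $i$ is the pair $(i,\ \lfloor\log|I|\rfloor\bmod3h_i)$.

Let $x\in X_I$ and $x\prec y$. We claim that $s(x)\le t(y)$ in each of these cases:

(i) $y$ is in an earlier strand than $x$;

(ii) $y$ is in the same strand, but not in $X_I$;

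(iii) $y\in X_{I'}$, where $I'$ belongs to a later strand and has the same type as $I$.

Case (i) follows from (S3.3). In case (ii), $t(y)\ge e_I$. In case (iii), if $|I|\le2|I'|$, then $t(y)-t(x)\ge\rho(y)\ge2r_{I'}\ge r_I$. Otherwise, equality of types gives $|I|>2^{3h-1}|I'|$. The piece of $y$ then has length at most
$$
2^{h-1}|I'|<4^{-h}|I|\le r_I.
$$
Let $z$ be the kept element, or $\hat1$, immediately above that piece. It lies in a strand earlier than that of $x$, so $t(z)-t(x)\ge2r_I$. Since $t(z)-t(y)\le r_I$, the claim follows.

For each type $\kappa$, define a nondecreasing function with values in $[0,1]$ by
$$
t_\kappa(y)=\max\big(\{t(y)\}\cup\{s(x):x\preceq y,\ x\in X_I,\ I\text{ of type }\kappa\}\big).
$$
Give each type of stage $i$ the coefficient $a_\kappa=1/(6h_i^2)$. Then $\sum_\kappa a_\kappa\le\varepsilon:=1/h_0$. Put
$$
t^*=t+\sum_\kappa a_\kappa(t_\kappa-t).
$$
This function takes values in $[0,1]$, and its increments along $\prec$ are at least $1-\varepsilon$ times those of $t$. With an independent uniform $U\in[0,1]$, the set $A=\{x\in[K]:t^*(x)\le U\}$ is therefore a random pattern.

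Let $\sigma_{<L}$ collect the shifts belonging to strands earlier than $L$. By (i), the restriction of $A$ to those strands is determined by $U$ and $\sigma_{<L}$. The chain rule gives
$$
W\ge H(A)\ge\sum_LH(A\cap L\mid U,\sigma_{<L}). \tag{S3.7}
$$

**Step 6: the entropy estimate.** Fix $L$ and condition on $\sigma_{<L}$. Let $I$ be a long interval of $L$, of type $\kappa$. By (i)–(iii), $t_\kappa=s$ on $X_I$. By (i) and (ii), every other $t_{\kappa'}$ is determined on $X_I$ by $\sigma_{<L}$.

For a cell $c$ regular in $I$, the interval $[t^*(x_c),t^*(x_{c+1}))$ is therefore a fixed interval translated by $a_\kappa\sigma_I$. Its length $m_c'$ is fixed and satisfies $m_c'\ge(1-\varepsilon)m_c$. These lengths sum to at most one over $L$.

The pattern $A$ lies in cell $c$ with probability $m_c'$. Given $U$ as well, this probability is at most $m_c'/(a_\kappa r_I)=12h^4m_c'/|I|$. Each of these events specifies one value of $A\cap L$, and different cells specify different values. With $\log^+=\max(\log,0)$, the conditional entropy of $A\cap L$ is thus at least
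$$
\sum_I\sum_{c\text{ regular in }I}m_c'\log^+\frac{|I|}{12h^4m_c'}.
$$

A cell with $m_c'\le hm_c$ contributes at least
$$
(1-\varepsilon)\,m_c\big\{\log(|I|/m_c)-\log(12h^5)\big\}.
$$
The other cells have $\sum m_c\le1/h$. Each satisfies
$$
m_c\log\frac{|I|}{m_c}\le hm_c+m_c\log\frac{\tau}{Tm_c}\le hm_c+0.54\,\frac{\tau}{T},
$$
where $\tau$ is the length of its piece. Together they contribute at most $1.54$ to $G_L$. Hence
$$
H(A\cap L\mid U,\sigma_{<L})\ge(1-\varepsilon)(G_L-5\log h-6).
$$

Combine this with (S3.4) and (S3.7). Since $W/(1-\varepsilon)\le W+2W/h_0\le W+w$, we obtain
$$
\mathbb E_\mu F\le W+w+\sum_{i\ge0}2^{-i}w\,(6\log h_i+16)=W+w(12\log h_0+45).
$$
The right side does not depend on $\mu$. It is strictly less than $\Phi$, because $h_0\le3W/w$ and $12\log3<20$. Step 3 now gives (S3.1). ∎

## S4. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* For fixed $\theta$, the response distribution is a linear function of $p\in\mathbb R^N$ with values in $\mathbb R^{2^J}$. If $2^J<N$, this map has a nonzero kernel vector, whose entries necessarily sum to zero. Small multiples of it produce a continuum of equivalent parameters. This proves the lower bounds. The inequality $J_{\rm fix}\le J_g$ follows from the definitions.

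(a) Apply Proposition 1 with $b=\lfloor g/2\rfloor-1\ge g/5$, and use its two partitions as $S_1$ and $S_2$. Add $g-2$ copies of a partition of $[K]$ into $w$ chains. All items are chain items, each attribute is measured $g$ times, and Condition C holds. Theorem 2 gives
$$
J_g\le\Phi+2\Phi/b+(g+30)w.
$$
Since $w\le W$, we have $\Phi\le66W$ and $w\log(W/w)\le2\sqrt{wW}\le W/g+gw$. This proves (a).

(b) The first partition in Proposition 1 is selective. To see this, let $X$ be nonempty and convex, and let $x$ be its first member in the layered order. The patterns ${\downarrow}X$ and $({\downarrow}X)\setminus X$ differ exactly on $X$, and they agree on $V_1(x)$. The item isolating $x$ therefore has $q_j\cap X=\{x\}$.

Two copies of this partition, together with one partition into $w$ chains, satisfy Conditions A and B. Theorem 1 gives
$$
J_{\rm all}\le2\Phi+17w=2W+24w\log(W/w)+147w.\qquad∎
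$$

*Proof of Corollary 1.* The test in (b) consists of three partitions of $[K]$ into chains. Split each item $q_j$ into $\lceil|q_j|/s\rceil$ parts of size at most $s$. This preserves Conditions A and B and adds at most $3K/s$ items.

Conversely, if no item measures $k$, the patterns ${\downarrow}\{k\}$ and ${\downarrow}\{k\}\setminus\{k\}$ have the same response probabilities, so their proportions are not identifiable. Every identifiable test therefore has $J\ge K/s$, in addition to $J\ge\log N$. ∎
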